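\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Ex}{\mathbb E}

\begin{document}
\title{Near-Optimality of Blind Beamforming with Sensing: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blind beamforming configures a reconfigurable intelligent surface (RIS) from received power alone. For a binary surface with $N$ elements, Dinh-Van, Tran and Higgins showed under an incoherence assumption that their algorithm \textsc{BORN} comes within $\varepsilon$ of the best signal-to-noise ratio (SNR). For a well-conditioned channel it uses logarithmically many batches of $O(N\log N)$ random probes. This paper gives a short proof of that theorem with the same assumption, batch-size and number of epochs. There are two simplifications. First, all statistics of a batch are blocks of one sum of rank-one matrices, whose concentration can be proved directly. Second, a one-line projector identity replaces the analysis of principal angles and leaves a single scalar recursion. The outside tools are Weyl's inequality, Khintchine's inequality and the standard trace bound of matrix concentration.
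\end{abstract}

\section{Introduction}
An RIS improves a wireless link by shifting the phases of many reflected paths so that they add constructively. The right shifts depend on channel coefficients that ordinary receivers do not report. Blind beamforming therefore probes the surface with random configurations and decides from the received signal strength (RSS).

Two questions arise for such a method: how many probes it needs, and how close it gets to the optimum. Dinh-Van, Tran and Higgins \cite{born} addressed both for binary surfaces. Their algorithm \textsc{BORN} first fits a low-rank quadratic model to the RSS readings (\emph{sensing}) and then maximizes the fitted model (\emph{optimization}). Their main result \cite[Theorem~1]{born} bounds the resulting suboptimality gap.

The proof in \cite{born} takes its concentration estimates from Lin, Qiu, Hong and Ye \cite{slm}, who treat several empirical moments separately. It then follows Lin and Ye \cite{gfm}. It starts from a consequence of Wedin's theorem, tracks three coupled error sequences, one of them the tangent of a principal angle, and reconciles four constraints on the sampling accuracy. We keep the general plan, in which each fresh batch contracts the error, and remove most of this machinery.

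\subsection{Contributions}
\begin{itemize}
\item \emph{One random matrix.} With $z=(1,x^\top)^\top$, everything that \textsc{BORN} computes from a batch is read off from one weighted average of the matrices $zz^\top$. Since $\|z\|$ is constant on the hypercube, the powers of these matrices are explicit. A geometric series then proves the required concentration (Lemma~\ref{lem:conc}).
\item \emph{One recursion.} The identity \eqref{eq:key} shows that a sensing step amplifies its input error by at most $3$, whatever the condition number (Lemma~\ref{lem:step}). Convergence reduces to $\epsilon_{t+1}\le q_t\epsilon_t$.
\item \emph{A complete argument.} No lemma of \cite{born,slm,gfm} is used. The proof also covers three points that \cite{born} passes over. The success probability must hold for all epochs together. The assumption does not include the initial iterate. The optimization stage sees only a projection of the estimated linear term.
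\end{itemize}
We analyze the algorithm with a misprinted coefficient and a tie-breaking rule corrected; see Remark~\ref{rem:print}.

\subsection{Related Works}
Earlier blind methods, such as RFocus \cite{rfocus} and the conditional sample mean \cite{csm}, decide the state of each element by a vote or an average. \textsc{BORN} estimates a model and passes it to the exact binary optimizer of Zhang \emph{et al.} \cite{zhang}. Later work \cite{pgnbb} quotes its guarantee and uses it as a benchmark. We know of no proof of that guarantee other than the one in \cite{born}.

The sensing iteration is due to Lin and Ye \cite{gfm}, as is the idea of applying fresh samples to the current residual. Their analysis builds on the noisy power method of Hardt and Price \cite{hp}. We follow the part of the target matrix that the current subspace misses. This way of measuring error is familiar from randomized range finding \cite{hmt}. The vector $(1,x^\top)^\top$ is suggested in a footnote of \cite{born}, but is not used in the proofs there. Our concentration argument follows the pattern of Tropp's subexponential matrix Bernstein inequality \cite{tropp}; a matrix Bernstein inequality also underlies \cite{slm}.

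Phase retrieval from Bernoulli measurements is known to be possible for signals that are not too peaky, by convex \cite{kl,ks} and nonconvex \cite{peng} methods. Those results concern other estimators and do not give a guarantee for \textsc{BORN}.

\emph{Organization.} Sections~\ref{sec:model} and~\ref{sec:alg} recall the model and the algorithm. Section~\ref{sec:theory} states the theorem and its two ingredients, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\emph{Notations.} The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $\sigma_k(A)$ for the $k$-th largest singular value, $A^+$ for the pseudoinverse, and $\diag(A)$ for $A$ with its off-diagonal entries set to zero. Projectors are orthogonal, and PSD means positive semidefinite.

\section{System Model and Problem Formulation}\label{sec:model}
Consider a surface with $N\ge2$ elements, cascaded channels $h_1,\dots,h_N\in\mathbb C$ that are not all zero, and a background channel $h_0$. If $\gamma$ is the ratio of transmit power to noise power, a configuration $x\in\{\pm1\}^N$ gives the SNR $\gamma|h_0+\sum_nh_nx_n|^2$. Put $v_n=\sqrt\gamma\,(\operatorname{Re}h_n,\operatorname{Im}h_n)^\top$ and $V=[v_1,\dots,v_N]$. After the measured baseline $\gamma|h_0|^2$ is subtracted, a probe reveals
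\begin{equation}
y(x)=x^\top M_\star x+x^\top w_\star,\qquad M_\star=V^\top V,\quad w_\star=2V^\top v_0 .
\end{equation}
Thus $M_\star$ is PSD of rank $r\in\{1,2\}$, and $w_\star\in\ran(M_\star)$. The task is to approach the maximum $y(x_\star)$ of $y$ over $\{\pm1\}^N$ using independent uniform probes. We set
\[
\sigma=\sigma_r(M_\star),\qquad L=\|M_\star\|+\|w_\star\|,\qquad \kappa=L/\sigma\ge1 .
\]

\section{The Blind Beamforming Algorithm}\label{sec:alg}
\subsection{Stage 1: Sensing}
Start from $M_0=0$ and $w_0=0$. In epoch $t=0,\dots,T-1$, take a fresh batch $x_{1,t},\dots,x_{B,t}$. With the residual $\rho_t(x)=y(x)-x^\top M_tx-x^\top w_t$, compute
\begin{equation}\label{eq:alg}
\begin{aligned}
G_t&=M_t+\frac1{2B}\sum_{b=1}^B\rho_t(x_{b,t})\,(x_{b,t}x_{b,t}^\top-I),
&w_{t+1}&=w_t+\frac1B\sum_{b=1}^B\rho_t(x_{b,t})\,x_{b,t},\\
U_{t+1}&=\mathrm{QR}(G_tU_t),
&M_{t+1}&=\tfrac12(P_{t+1}G_t+G_tP_{t+1}),
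\end{aligned}
\end{equation}
where $P_t=U_tU_t^\top$. The columns of $U_0$ are orthonormal eigenvectors of $G_0$ for its $r$ eigenvalues of largest modulus. The matrix $\mathrm{QR}(A)$ has $r$ orthonormal columns whose span contains $\ran(A)$.

The stage returns $\widehat w=w_T$ and the projection $\widehat M$ of $M_T$ onto the PSD matrices of rank at most $r$. That is, $\widehat M$ keeps those of the $r$ largest eigenvalues of $M_T$ that are positive, and sets all other eigenvalues to zero.

\subsection{Stage 2: Optimization}
Factor $\widehat M=\breve V^\top\breve V$ with $\breve V=[\breve v_1,\dots,\breve v_N]\in\mathbb R^{2\times N}$, and put $\breve v_0=\frac12(\breve V^\top)^+\widehat w$. The unit circle splits into at most $2N+2$ arcs, on each of which
\[
g(a)=\sum_{n=0}^N|\breve v_n^\top a|
\]
is a linear form $c^\top a$. The maximum on an arc is attained at $c/\|c\|$ or at an endpoint, so comparing these candidates gives a global maximizer $\widehat a$ of $g$. The output is $\widehat x_n=\sgn(\breve v_0^\top\widehat a)\sgn(\breve v_n^\top\widehat a)$, with $\sgn(0)=1$.

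\begin{remark}[\textbf{On the printed pseudo-code}]\label{rem:print}
In the notation of \cite{born}, $G_t=M_t+H_1^{(t)}-\frac12h_2^{(t)}I$. The coefficient $-\frac12$ appears in the initialization there, but it is printed as $-1$ in the loop and as both $+1$ and $-1$ in the appendix. We treat these as misprints. The original iteration \cite[Algorithm~1]{gfm} has $-\frac12$ in every line. Any other coefficient leaves a multiple of $\tr(M_\star-M_t)I$ in the mean of $G_t$, which the analysis of \cite{born} does not allow for. We also break ties in each sign separately. Breaking them in the product would return the all-ones vector whenever $\breve v_0=0$.
\end{remark}

\section{Theoretical Analysis}\label{sec:theory}
\subsection{Assumption}
Binary probes see the diagonal of a matrix only through its trace. The following condition keeps the diagonal of the error small.

\begin{definition}[\textbf{Incoherence constant}]
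Let $A$ be a symmetric $N\times N$ matrix of rank $k\ge1$, and let $\Pi$ be the projector onto its range. Then $\mu_0(A)=\frac Nk\max_i\Pi_{ii}$. We put $\mu_0(0)=0$.
\end{definition}

\begin{assumption}[\textbf{Incoherent errors}]\label{as:inc}
For $t=1,\dots,T$, we have $\mu_0(M_\star-M_t)\le N/(28r\kappa)$.
\end{assumption}

This is Assumption~1 of \cite{born}. It is stated there in $O$-notation, and the constant $1/28$ is the one fixed in the proof there.

\subsection{The Analysis of Suboptimality Gap}
\begin{theorem}[\textbf{Suboptimality gap of \textsc{BORN}}]\label{thm:main}
There is a universal constant $C$ with the following property. Let $\varepsilon>0$, $\eta\in(0,1)$, and
\begin{equation}\label{eq:par}
B\ge C\kappa^2N\log_2(N/\eta),\qquad T\ge\log_2(14NrL/\varepsilon).
\end{equation}
Under Assumption~\ref{as:inc}, with probability at least $1-\eta$,
\[
y(x_\star)-y(\widehat x)\le\varepsilon .
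\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}[\textbf{On the statement}]
In \cite{born} the batch-size is $Cr^3N\log_2(N/\eta)/\delta^2$, with $\delta$ a constant multiple of $1/\kappa$. Since $r\le2$, this is \eqref{eq:par}. Assumption~\ref{as:inc} concerns random iterates, so we specify what is proved: there is an event of probability at least $1-\eta$ on which the assumption implies the conclusion. We never condition on the assumption. Theorem~\ref{thm:est} is meant in the same way.
\end{remark}

\subsection{Supporting Analysis}
Define the errors
\[
D_t=M_\star-M_t,\qquad d_t=w_\star-w_t,\qquad \epsilon_t=\|D_t\|+\|d_t\| .
\]
Theorem~\ref{thm:main} follows from one statement about each stage.

\begin{theorem}[\textbf{Estimation error}]\label{thm:est}
Let $B$ be as in \eqref{eq:par}. Under Assumption~\ref{as:inc}, with probability at least $1-\eta$,
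\[
\epsilon_t\le L\,(2\kappa)^{-(t-1)}\qquad\text{for }t=1,\dots,T.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:est}.
\end{proof}

\begin{lemma}[\textbf{From estimation error to gap}]\label{lem:gap}
For every outcome of the probes, $y(x_\star)-y(\widehat x)\le4N\kappa\,\epsilon_T$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

\section{Conclusion}\label{sec:concl}
The guarantee for \textsc{BORN} rests on two facts. A fresh batch reproduces $M_\star$ up to a small fraction of the current error, and a power step loses at most a factor of $3$. Both have short direct proofs, and together they give the theorem of \cite{born} with its original parameters.

\appendix
\emph{Additional notations.} Let $P_\star$ be the projector onto $\ran(M_\star)$. Put $Q_\star=I-P_\star$, $Q_t=I-P_t$ and $E_t=G_t-M_\star$. Since $M_t$ has rank at most $2r$, the error $D_t$ has rank at most $3r\le6$.

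We use three standard inequalities.
\begin{itemize}
\item \emph{Weyl.} Adding a symmetric matrix $A$ to a symmetric matrix moves each ordered eigenvalue, and each ordered singular value, by at most $\|A\|$.
\item \emph{Khintchine.} For $x$ uniform on $\{\pm1\}^N$ and $q\ge2$, we have $\|u^\top x\|_{L^q}\le\sqrt q\,\|u\|$.
\item \emph{Trace bound} \cite[Lemma~3.4]{tropp}. Independent bounded random symmetric matrices $X_j$ satisfy
\[
\Ex\tr\exp\Big(\sum_jX_j\Big)\le\tr\exp\Big(\sum_j\log\Ex e^{X_j}\Big).
\]
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:est}}\label{app:est}
For $x\in\{\pm1\}^N$ put $z=(1,x^\top)^\top$, and define
\[
Y_t(x)=\rho_t(x)\,zz^\top,\qquad Z_t=\frac1B\sum_{b=1}^BY_t(x_{b,t})-\Ex_xY_t(x),\qquad \xi_t=\|Z_t\|/\epsilon_t .
\]
Here $\Ex_x$ averages over a uniform $x$ with $\rho_t$ held fixed. If $\epsilon_t=0$, then $Z_t=0$ and we put $\xi_t=0$.

Since $\rho_t(x)=x^\top D_tx+x^\top d_t$ and $x_i^2=1$, we have
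\[
\Ex_x[\rho_t(x)x]=d_t,\qquad \tfrac12\Ex_x[\rho_t(x)(xx^\top-I)]=D_t-\diag(D_t).
\]
The blocks of $Y_t$ are $\rho_t$, $\rho_tx$ and $\rho_txx^\top$, and the batch average of each is within $\|Z_t\|$ of its mean. Hence \eqref{eq:alg} gives
\begin{equation}\label{eq:noise}
\|E_t+\diag(D_t)\|\le\xi_t\epsilon_t,\qquad \|d_{t+1}\|\le\xi_t\epsilon_t .
\end{equation}
We bound the running averages of the $\xi_t$, which keeps $B$ independent of $T$.

\begin{lemma}[\textbf{Sampling error}]\label{lem:conc}
Let $\delta=1/(60\kappa)$ and let $B$ be as in \eqref{eq:par}. With probability at least $1-\eta$,
\begin{equation}\label{eq:good}
\xi_0+\dots+\xi_{t-1}\le t\delta\qquad\text{for }t=1,\dots,T.
\end{equation}
\end{lemma}
\begin{proof}
Condition on the batches before epoch $t$. This fixes $\rho_t$. Put $\rho=\rho_t/\epsilon_t$ (or $\rho=0$ if $\epsilon_t=0$), $Y=\rho(x)zz^\top$ and $m=N+1$. Diagonalizing $D_t$ writes $x^\top D_tx$ as a combination of at most six squares of linear forms. Khintchine's inequality therefore gives
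\[
\|\rho_t\|_{L^q}\le6\cdot2q\,\|D_t\|+\sqrt q\,\|d_t\|,\qquad\text{so}\qquad\|\rho\|_{L^q}\le12q .
\]
It also gives $\|u^\top z\|_{L^4}\le3$ for unit $u\in\mathbb R^m$. Because $\|z\|^2=m$, we have $Y^k=m^{k-1}\rho^kzz^\top$. By Cauchy--Schwarz and $k^k\le e^kk!$,
\[
\|\Ex Y^k\|\le m^{k-1}\max_{\|u\|=1}\Ex\big[|\rho|^k(u^\top z)^2\big]\le9m^{k-1}(24k)^k\le\frac9m\,k!\,(66m)^k .
\]
Let $|\lambda|\le1/(132m)$ and $K=10^5$. Using $\log A\preceq A-I$ and summing the exponential series, we get
\[
\log\Ex e^{\lambda Y}-\lambda\Ex Y\preceq\frac9m\sum_{k\ge2}(66m|\lambda|)^k\,I\preceq Km\lambda^2I .
\]
Apply the trace bound to $B$ independent copies of $\lambda Y$ and the constant matrix $-\lambda B\,\Ex Y$, and do the same with $-\lambda$. Since $e^{\|A\|}\le\tr e^A+\tr e^{-A}$ for symmetric $A$, this yields $\Ex e^{\lambda B\xi_t}\le2m\,e^{BKm\lambda^2}$. Take $\lambda=\delta/(2Km)$. If $C$ is large enough, then
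\[
\Ex e^{\lambda B(\xi_t-\delta)}\le2m\,e^{-B\delta^2/(4Km)}\le\eta/2 .
\]
This holds conditionally on any past, so $\Ex\exp\big(\lambda B\sum_{j<t}(\xi_j-\delta)\big)\le(\eta/2)^t$. By Markov's inequality, \eqref{eq:good} fails with probability at most $\sum_{t\ge1}(\eta/2)^t\le\eta$.
\end{proof}

The rest of the proof is deterministic.

\begin{lemma}[\textbf{One power step}]\label{lem:step}
If $\|Q_tP_\star\|\le\frac12$, then $\|Q_{t+1}P_\star\|\le2\|E_t\|/\sigma$ and $\|D_{t+1}\|\le3\|E_t\|$.
\end{lemma}
\begin{proof}
The QR step ensures $Q_{t+1}(M_\star+E_t)P_t=0$. Since $M_\star=M_\star P_\star$, this reads
\begin{equation}\label{eq:key}
Q_{t+1}M_\star=(Q_{t+1}M_\star)(P_\star Q_t)-Q_{t+1}E_tP_t .
\end{equation}
Taking norms gives $\|Q_{t+1}M_\star\|\le2\|E_t\|$. The first claim follows because $P_\star=M_\star M_\star^+$. The second follows because $D_{t+1}$ is the symmetric part of $M_\star-P_{t+1}G_t=Q_{t+1}M_\star-P_{t+1}E_t$.
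\end{proof}

\begin{lemma}[\textbf{The first epoch}]\label{lem:init}
If \eqref{eq:good} and Assumption~\ref{as:inc} hold, then $\|Q_1P_\star\|\le\frac12$ and $\epsilon_1\le L$.
\end{lemma}
\begin{proof}
Write $G,P,Q,D$ for $G_0,P_0,Q_0,D_1$, and put $s=\sigma_r(G)$. The projector $P$ commutes with $G$, and $\|QG\|\le s$. If $s>0$ then $P_1=P$, and if $s=0$ then $P_1G=G=PG$. In both cases $D=M_\star-PG$, which has rank at most $2r$.

Let $\Delta=\diag(M_\star)\succeq0$ and $\zeta=\delta L=\sigma/60$. By Assumption~\ref{as:inc}, a unit vector $v\in\ran(D)$ has $v_i^2\le1/(14\kappa)$ for all $i$. Together with $\tr\Delta\le2L$ and \eqref{eq:noise} at $t=0$, this gives
\begin{equation}\label{eq:init}
v^\top\Delta v\le\sigma/7,\qquad \|D-\Delta-QG\|\le\zeta .
\end{equation}
We use \eqref{eq:init} twice. First let $\beta=\|DP\|$. If $\beta>0$, choose unit vectors $u\in\ran(P)$ and $v$ with $Du=\beta v$. Since $QGu=0$,
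\[
0\le(u-v)^\top\Delta(u-v)\le(\beta+\zeta)-2(\beta-\zeta)+\sigma/7 .
\]
Thus $\beta\le\sigma/5$. Next, testing \eqref{eq:init} on an eigenvector of $D$ with eigenvalue of largest modulus gives $\|D\|\le\sigma/7+s+\zeta$. By Weyl's inequality $\sigma\le s+\|D\|$, so $s\ge2\sigma/5$.

In particular $P_1=P$, and $G$ maps $\ran(P)$ onto itself with all singular values at least $s$. Since $Q_\star GP=-Q_\star DP$, we obtain $\|Q_\star P\|\le\beta/s\le\frac12$. The projectors $P$ and $P_\star$ have equal rank, so $\|QP_\star\|=\|Q_\star P\|$; both squares equal $1-\sigma_r(PP_\star)^2$. Finally $DQ=M_\star P_\star Q$ and $\|d_1\|\le\zeta$, so $\epsilon_1\le\beta+L/2+\zeta\le L$.
\end{proof}

\begin{remark}
The initialization in \cite{born} applies incoherence to $M_\star$ itself, that is, at $t=0$. If this is granted, Lemma~\ref{lem:init} is immediate. Then \eqref{eq:noise} gives $\|E_0\|\le\sigma/7$, Weyl's inequality gives $\|Q_0M_\star\|\le\sigma_{r+1}(G_0)+\|E_0\|\le2\sigma/7$, and Lemma~\ref{lem:step} applies at $t=0$. The argument above serves only to avoid this extra hypothesis.
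\end{remark}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:est}}]
Suppose that \eqref{eq:good} and Assumption~\ref{as:inc} hold, and let $1\le t<T$. If $\Pi$ is the projector onto $\ran(D_t)$, then $\Pi_{ii}\le3/(28\kappa)\le1/(9\kappa)$. From $D_t=\Pi D_t\Pi$ we get $\|\diag(D_t)\|\le\|D_t\|/(9\kappa)$. So \eqref{eq:noise} gives
\begin{equation}\label{eq:q}
3\|E_t\|+\|d_{t+1}\|\le q_t\epsilon_t,\qquad\text{where }q_t=\frac1{3\kappa}+4\xi_t .
\end{equation}
By \eqref{eq:good}, $\xi_1+\dots+\xi_t\le(t+1)\delta\le2t\delta$. The inequality of arithmetic and geometric means then gives
\begin{equation}\label{eq:prod}
q_1\cdots q_t\le\Big(\frac1{3\kappa}+8\delta\Big)^t\le(2\kappa)^{-t}.
\end{equation}

We show by induction that $\|Q_tP_\star\|\le\frac12$ and $\epsilon_t\le Lq_1\cdots q_{t-1}$ for $t=1,\dots,T$. Lemma~\ref{lem:init} is the case $t=1$. If both bounds hold at some $t<T$, then Lemma~\ref{lem:step}, \eqref{eq:q} and \eqref{eq:prod} give
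\[
\epsilon_{t+1}\le3\|E_t\|+\|d_{t+1}\|\le Lq_1\cdots q_t\le\frac L{2\kappa}=\frac\sigma2,
\]
and hence $\|Q_{t+1}P_\star\|\le2\|E_t\|/\sigma\le\frac13$. This closes the induction, and \eqref{eq:prod} gives the theorem.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gap}}\label{app:gap}
For every $x\in\{\pm1\}^N$, the choice of $\widehat a$ and $\widehat x$ gives
\[
\|\breve Vx+\breve v_0\|=\max_{\|a\|=1}a^\top(\breve Vx+\breve v_0)\le g(\widehat a)=|\widehat a^\top(\breve V\widehat x+\breve v_0)|\le\|\breve V\widehat x+\breve v_0\| .
\]
Squaring shows that $\widehat x$ maximizes $\widetilde y(x)=x^\top\widehat Mx+x^\top\widehat P\widehat w$, where $\widehat P=\breve V^\top(\breve V^\top)^+$ is the projector onto $\ran(\widehat M)$.

Since $M_\star$ is PSD of rank $r$, Weyl's inequality shows that every eigenvalue of $M_T$ discarded in forming $\widehat M$ has modulus at most $\|D_T\|$. Hence $\|M_\star-\widehat M\|\le2\|D_T\|$. Since $w_\star\in\ran(M_\star)$,
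\[
w_\star-\widehat P\widehat w=\widehat Pd_T+(I-\widehat P)(M_\star-\widehat M)M_\star^+w_\star .
\]
Using $1+\|w_\star\|/\sigma\le\kappa$, we find that for every $x\in\{\pm1\}^N$,
\[
|y(x)-\widetilde y(x)|\le2N\|D_T\|+\sqrt N\big(\|d_T\|+2\|D_T\|\,\|w_\star\|/\sigma\big)\le2N\kappa\,\epsilon_T .
\]
Apply this at $x_\star$ and at $\widehat x$, and use $\widetilde y(x_\star)\le\widetilde y(\widehat x)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
By \eqref{eq:par}, $\varepsilon\ge14NL\,2^{-T}$. If $T\le1$, the claim holds for any output, because $|y|\le NL$ on the hypercube. If $T\ge2$, then on the event \eqref{eq:good}, Theorem~\ref{thm:est} and Lemma~\ref{lem:gap} give
\[
y(x_\star)-y(\widehat x)\le4N\kappa L\,(2\kappa)^{-(T-1)}\le8NL\,2^{-T}\le\varepsilon .
\]
This event has probability at least $1-\eta$. \qed

\end{document}
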